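\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[semicolon]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Committed-Spend Pricing of Large Language Models\\ with Task-Specific Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergemann, Bonatti, and Smolin show that when all tasks share one homogeneous technology, user types aggregate to a scalar and committed-spend contracts are an optimal way to sell token budgets. I let the technology vary across tasks and users, so that no aggregate type need exist. The analysis uses two parameters. The first, $\sigma$, bounds returns to spending from below, through a convexity condition that covers their model as well as tasks with different degrees of homogeneity. The second, the mismatch $\kappa\geq1$, measures how much users disagree about token mixes. For every type distribution, no deterministic menu of token budgets earns more than committed-spend contracts would earn if all values were multiplied by an explicit factor $M(\sigma,\kappa)\leq1/\sigma$. The factor equals one when $\kappa=1$. For every $\kappa>1$ it is the best possible, even with two token classes. When all tasks have the same total degree of homogeneity $\sigma$, the worst-case share of optimal profit earned by committed-spend contracts is exactly $M^{-1/(1-\sigma)}$.
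\end{abstract}

\section{Introduction}

The tasks given to a large language model use tokens in different ways. Summarizing a legal file takes many input tokens and few output tokens, while solving a mathematical problem takes the reverse. Some tasks keep improving with more computation, and others improve very slowly. Yet providers often sell all users the same kind of product: a spending budget, to be allocated freely across token classes at rates that reflect cost. This paper asks how much profit that product can leave unclaimed.

\citet*{bbs}, henceforth BBS, show that the answer is none if all tasks share a gain function that is homogeneous in inference tokens. A user's profile of task values then matters only through a scalar, the provider faces the problem of \citet{mr}, and a menu of committed-spend contracts implements the optimal menu of token budgets (their Propositions 2--4). BBS observe that aggregation breaks down when the gain function varies across tasks, and they leave that case open.

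The main result of this paper is a sharp guarantee for committed-spend contracts in that case. Let $\Pi^*$ be the optimal profit from deterministic menus of token budgets, and let $\Pi(\lambda)$ be the optimal profit from committed-spend contracts when all values are multiplied by $\lambda$. Suppose that returns to spending are at least $\sigma\in(0,1)$, in the sense of Assumption~\ref{ass:returns}. Suppose also that each token bundle can be replaced by a spending budget that every user finds at least as valuable, and at most $\kappa$ times as valuable. Then, for every distribution of types,
\begin{equation}\label{eq:M}
\Pi^*\leq\Pi(M),\quad\text{where } M\in[1,1/\sigma]\text{ solves }\ M^{\sigma}\Bigl(\frac{1-\sigma M}{1-\sigma}\Bigr)^{1-\sigma}=\frac1\kappa .
\end{equation}
The model of BBS satisfies these conditions with $\kappa=1$, and hence $M=1$. The analysis has three parts.

First, I locate the boundary of exact optimality (Proposition~\ref{prop:exact}). In a family of technologies that extends theirs, differences in returns to scale are harmless, although they destroy the aggregate type. Any difference in how tasks trade off token classes makes committed spend suboptimal for some distribution.

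Second, I prove \eqref{eq:M} (Proposition~\ref{prop:main}) and show that $M$ cannot be lowered for any $\sigma$ and any $\kappa>1$ (Proposition~\ref{prop:sharp}). The extremal markets need only input and output tokens. The proof of the guarantee uses neither single crossing nor virtual values.

Third, I convert the guarantee into a share of profit (Section~\ref{sec:shares}). With a common total degree of homogeneity $\sigma$, the worst-case share is exactly $M^{-1/(1-\sigma)}$. Near the model of BBS, the worst-case loss is of order $\sqrt{\kappa-1}$. At $\sigma=1/2$, a mismatch of one percent produces a worst-case loss of about 23 percent.

\paragraph{Related Literature}
Cost-based tariffs originate with \citet{arm}, who proves their optimality under separability conditions on demand and on the type distribution. I place no restriction on the distribution. The two endpoints of \eqref{eq:M} rest on known ideas. At $\kappa=1$, exact optimality is an application of incentive separability \citep*{lt,ddkt}. At $\kappa=\infty$, the guarantee comes from the constant markup of \citet*{bhm}. For scalar types and a constant elasticity, their Theorems 1 and 2 show that this markup earns a share $\sigma^{1/(1-\sigma)}$ of the efficient surplus, and that Pareto distributions make the share tight. I borrow their markup and their worst-case distribution. The contribution here is the exact factor between the two endpoints and its validity without an aggregate type.

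Square-root bounds on the cost of small incentive errors are familiar. They follow from sharing profit with the buyer, as in an argument attributed to Nisan and in \citet{mp}. \citet*{bbc} review that argument and determine, up to logarithmic terms, the order of the gain from additively relaxed incentive constraints when one good is sold. Those results concern rates as the error vanishes, whereas \eqref{eq:M} is exact at every level of mismatch. My proof integrates the buyer's indirect utility along a path of menus. I take this device from \citet*[Lemma 3.1]{ctt}, who scale all prices proportionally and have no production costs. The sharp factor requires a different path, together with a new comparative static for optimal profit (Lemma~\ref{lem:scaling}).

Among recent papers, \citet*{bcwz} compare two-part tariffs with optimal nonlinear prices for a single divisible good, and \citet{ms} add preferences over latency to LLM pricing. My comparison concerns the value of screening through the mix of tokens.

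\section{Model}

\subsection{Task Environment}

A buyer has a unit measure of tasks $i\in[0,1]$. Task $i$ has a weight $w_i\geq0$ and a nonnegative, increasing gain function $g_i(x_i,z)$. Here $x_i\in\R^J_+$ are the inference tokens used on the task, and $z\in\R^K_+$ are fine-tuning tokens shared by all tasks. The buyer privately knows his type $\omega=(w_i,g_i)_{i\in[0,1]}$, which is drawn from an arbitrary known distribution.

A bundle $y=(X,Z)$ costs the provider $c(y)\triangleq c\cdot X+\hat c\cdot Z$, where all unit costs are strictly positive. The values of a bundle $y$ and of a spending budget $B\geq0$ are
\[
v_\omega(y)\triangleq\sup\Bigl\{\int_0^1w_i\,g_i(x_i,Z)\,di:\int_0^1x_i\,di\leq X\Bigr\},\qquad
V_\omega(B)\triangleq\max_{c(y)\leq B}v_\omega(y).
\]
I assume that $v_\omega(y)$ is finite, continuous in $y$, and measurable in $\omega$, with $v_\omega(0)=0$. Then $V_\omega$ is continuous and increasing.

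\paragraph{Notation}
Monotonicity and convexity are weak unless called strict. The symbol $\triangleq$ marks definitions, and $1/\infty=0$. Proofs are collected in Appendix~\ref{app}.

\subsection{Mechanism Design}

A \emph{token-budget mechanism} assigns a bundle $y(\omega)$ and a payment $t(\omega)$ to each type. It is measurable, has integrable payments and costs, and satisfies
\[
v_\omega(y(\omega))-t(\omega)\geq\max\{0,\ v_\omega(y(\omega'))-t(\omega')\}\quad\text{for all }\omega,\omega'.
\]
This is the class of mechanisms in the main analysis of BBS. Let $\Pi^*$ be the supremum of $\E[t-c(y)]$ over the class.

A \emph{committed-spend mechanism} assigns a budget $B(\omega)$, which the buyer spends on tokens priced at cost, and a payment $t(\omega)$. BBS call this a maximum-spend mechanism. The requirements are the same, with $V_\omega$ in place of $v_\omega$. Let $\Pi(\lambda)$ be the supremum of $\E[t-B]$ when each type values budgets according to $\lambda V_\omega$. Assigning each type the bundle on which he would spend his budget shows that $\Pi(1)\leq\Pi^*$.

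\subsection{Mismatch and Returns to Spending}

\begin{definition}[Mismatch]
The \emph{cash equivalent} $B(y)$ of a bundle $y$ is the smallest $B\geq0$ such that $V_\omega(B)\geq v_\omega(y)$ for all $\omega$. The \emph{mismatch} is the smallest $\kappa\geq1$ such that $V_\omega(B(y))\leq\kappa\,v_\omega(y)$ for all $\omega$ and $y$. It is infinite if there is no such number.
\end{definition}

A buyer with budget $c(y)$ can afford $y$. Thus, if the mismatch is at most $\kappa<\infty$, then
\begin{equation}\label{eq:cash}
B(y)\leq c(y)\quad\text{and}\quad v_\omega(y)\leq V_\omega(B(y))\leq\kappa\,v_\omega(y)\quad\text{for all }\omega,y.
\end{equation}

\begin{assumption}[Returns to Spending]\label{ass:returns}
There are $\sigma\in(0,1)$ and a continuous function $Q$, with $Q(0)=0$ and with $Q(B)/B^\sigma$ strictly positive and increasing on $(0,\infty)$, such that every type satisfies $V_\omega(B)=f_\omega(Q(B))$ for some convex function $f_\omega$.
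\end{assumption}

In BBS, every $f_\omega$ is linear, and its slope is the aggregate type. Convexity allows buyers to have different and variable elasticities, so that their demand curves may cross. The assumption implies
\begin{equation}\label{eq:star}
V_\omega(\lambda B)\geq\lambda^\sigma V_\omega(B)\quad\text{for all }\lambda\geq1.
\end{equation}

\subsection{Mapping the Assumptions to Technologies}\label{sec:tech}

\paragraph{Homogeneous tasks}
Suppose that each $g_i$ is homogeneous in $(x,z)$ of its own total degree $\rho_i\in[\sigma,1)$. Neither separability nor concavity is needed. Then $V_\omega(B)$ is the supremum of $\int w_iB^{\rho_i}g_i(x_i,z)\,di$ over plans that cost at most one. Each such function is convex in $B^\sigma$, so Assumption~\ref{ass:returns} holds with $Q(B)=B^\sigma$. If all degrees equal $\sigma$, then $V_\omega(B)=V_\omega(1)B^\sigma$.

\paragraph{Token indices}
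The second family allows fine-tuning to be nonhomogeneous. A \emph{token index} is a continuous, increasing, concave function $\Gamma:\R^J_+\to\R_+$ that is homogeneous of degree one and normalized by $\max\{\Gamma(x):c\cdot x=1\}=1$. The normalization can be absorbed into task weights. Fix a nonempty set $\mathcal G$ of token indices, and let
\begin{equation}\label{eq:family}
g_i(x,z)=\bigl(\Gamma_i(x)A(z)\bigr)^{\sigma_i},\qquad\Gamma_i\in\mathcal G,\quad\sigma_i\in[\sigma,\bar\sigma]\subset(0,1).
\end{equation}
Each type has bounded weights, and $(w_i,\Gamma_i,\sigma_i)$ is measurable in $i$. The common function $A$ is continuous, increasing, and strictly positive on $\R^K_{++}$. The case $A\equiv1$ has no fine-tuning. The gain function $\Psi(x)\Phi(z)$ of BBS is the case in which $\sigma_i=\sigma$, $A=\Phi^{1/\sigma}$, and $\mathcal G$ consists of a single index proportional to $\Psi^{1/\sigma}$. Define
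\[
\gamma(B)\triangleq\max\{bA(z):b\geq0,\ z\geq0,\ b+\hat c\cdot z\leq B\}.
\]

\begin{lemma}[Token Indices]\label{lem:family}
The technologies \eqref{eq:family} satisfy Assumption~\ref{ass:returns} with $Q=\gamma^\sigma$. If $\Gamma\leq\Lambda\Gamma'$ for all $\Gamma,\Gamma'\in\mathcal G$, then the mismatch is at most $\Lambda^{\bar\sigma}$.
\end{lemma}

For example, consider CES indices $\Gamma_i(x)=(\sum_js_{ij}^{1-\beta}(c_jx_j)^\beta)^{1/\beta}$ with $\beta<1$ and $\beta\neq0$, where $s_{ij}>0$ is the efficient cost share of class $j$ in task $i$. If each share varies across tasks by a factor of at most $D$, then one can take $\Lambda=D^{(1-\beta)/|\beta|}$. Cobb--Douglas indices with unequal shares admit no finite $\Lambda$, and for them the lemma gives no finite bound on the mismatch.

\section{Menus of Token Budgets}

\subsection{Exact Optimality}

\begin{proposition}[Exact Optimality]\label{prop:exact}\strut
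\begin{enumerate}
\item If the mismatch equals one, then $\Pi^*=\Pi(1)$.
\item In the family \eqref{eq:family}, suppose that $\gamma(B)^\sigma/B$ tends to infinity as $B\downarrow0$ and to zero as $B\to\infty$, as it does when $A\equiv1$. Then $\Pi^*=\Pi(1)$ for every distribution over such types if and only if $\mathcal G$ is a singleton.
\end{enumerate}
\end{proposition}

When buyers agree on token mixes, a bundle can be replaced by its cash equivalent without changing anyone's payoff. This remains true when they disagree about the returns to scale. When they disagree about mixes, the provider can offer a low-value buyer a bundle that a high-value buyer finds hard to use, much like a damaged good \citep{dm}. The next result bounds the profit from all such schemes.

\subsection{A Sharp Guarantee}

The left-hand side of the equation in \eqref{eq:M} falls strictly from one to zero as $M$ rises from $1$ to $1/\sigma$. The equation therefore has a unique solution $M(\sigma,\kappa)$ for each $\kappa\in[1,\infty]$.

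\begin{proposition}[Committed-Spend Guarantee]\label{prop:main}
Suppose that Assumption~\ref{ass:returns} holds and that the mismatch is at most $\kappa\in[1,\infty]$. Then, for every type distribution,
\[
\Pi(1)\leq\Pi^*\leq\Pi\bigl(M(\sigma,\kappa)\bigr).
\]
\end{proposition}

Designing the best token bundles is thus worth no more than improving the model's performance by the factor $M$ and selling spending budgets.

The proof uses two lemmas. The first adapts the constant-markup argument of \citet*{bhm}. Let $S(\lambda)\triangleq\E\sup_{B\geq0}[\lambda V_\omega(B)-B]$ be the efficient surplus when values are multiplied by $\lambda$.

\begin{lemma}[Constant Markup]\label{lem:markup}
Under Assumption~\ref{ass:returns}, $S(\sigma\lambda)\leq\Pi(\lambda)$ for all $\lambda>0$.
\end{lemma}

The second lemma describes how optimal profit responds to cost. Let $\pi(\mu)$ be the supremum of $\E[t-\mu B]$ over finite menus of budgets that include the null item $(0,0)$. Buyers have values $V_\omega$, and ties are broken in the provider's favor.

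\begin{lemma}[Cost Scaling]\label{lem:scaling}
Under Assumption~\ref{ass:returns}, $\pi(\mu R^{1-1/\sigma})\geq R\,\pi(\mu)$ for all $\mu>0$ and $R\geq1$.
\end{lemma}

If $V_\omega(B)=\theta(\omega)B^\sigma$, the lemma follows by rescaling the menu. In general, rescaling can draw buyers toward larger items with lower margins, and optimal revenue in multidimensional screening need not be monotone in values \citep{hr}. The proof enlarges only those items whose margin exceeds that of every smaller item. It keeps the other items at their original size and discounts them, by amounts chosen so that no buyer gains from moving to a lower margin.

To obtain Proposition~\ref{prop:main}, start from any token-budget mechanism and replace each bundle by its cash equivalent. If all prices are multiplied by $\kappa$, no buyer obtains more than $\kappa$ times his original rent. Now move the prices along a path that blends the original payments with the sizes of the budgets. The path is chosen so that the rate at which expected rent changes is proportional to the profit of the current menu at a suitable cost level. Lemma~\ref{lem:scaling} bounds that profit, and hence the rent at the end of the path. Each buyer can still select his original item there, which yields a bound on the original revenue. Lemma~\ref{lem:markup} controls the remaining term.

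\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\sigma\in(0,1)$, $\kappa\in(1,\infty]$, and $1\leq M'<M(\sigma,\kappa)$. There is a market in the family \eqref{eq:family} with mismatch at most $\kappa$ in which $\Pi^*>\Pi(M')$. It has two token classes, no fine-tuning, finitely many types, and $\sigma_i=\sigma$ for every task.
\end{proposition}

In this market, buyers with higher values need a larger proportion of input tokens. Each bundle contains just the proportion that its intended buyer needs, so a higher type who takes it obtains only about $1/\kappa$ of what he could get from the same spending. Every bundle is priced at $1/\sigma$ times its cost. The provider gains because restricting the mix lets her sell larger bundles at that markup.

\section{Profit Shares}\label{sec:shares}

When returns to spending are common to all buyers, the guarantee determines the worst-case share of profit exactly.

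\begin{corollary}[Common Returns]\label{cor:common}
Suppose that $V_\omega(B)=\theta(\omega)B^\sigma$ for all $\omega$ and that the mismatch is at most $\kappa$. Then
\[
\Pi(1)\geq M(\sigma,\kappa)^{-1/(1-\sigma)}\,\Pi^*,
\]
and the coefficient cannot be increased. The inequality remains valid if the benchmark $\Pi^*$ allows lotteries over bundles.
\end{corollary}

In this case, finding the best committed-spend menu is the one-dimensional problem solved by BBS, with aggregate type $\theta(\omega)=V_\omega(1)$. The corollary measures how well their menu performs when preferences over bundles do not aggregate. For $\sigma=1/2$, equation \eqref{eq:M} gives $M=1+\sqrt{1-\kappa^{-2}}$, and Table~\ref{tab} reports the resulting shares.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Mismatch $\kappa$ & $1$ & $1.001$ & $1.01$ & $1.1$ & $2$ & $\infty$\\
\midrule
Worst-case $\Pi(1)/\Pi^*$ & $1$ & $0.916$ & $0.769$ & $0.498$ & $0.287$ & $0.25$\\
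\bottomrule
\end{tabular}
\caption{Profit share of committed-spend contracts with common returns $\sigma=1/2$.}\label{tab}
\end{table}

The initial decline is steep for every $\sigma$. Expanding the logarithm of \eqref{eq:M} around $M=1$ gives
\[
M(\sigma,\kappa)=1+\sqrt{\frac{2(1-\sigma)}{\sigma}\,\log\kappa}+O(\log\kappa)\qquad\text{as }\kappa\downarrow1.
\]
The loss has the same order under heterogeneous returns, provided that they are bounded away from one.

\begin{corollary}[Heterogeneous Returns]\label{cor:het}
Under the hypotheses of Proposition~\ref{prop:main}, suppose that for some $\rho<1$, $V_\omega(\lambda B)\leq\lambda^\rho V_\omega(B)$ for all $\omega$, $B$, and $\lambda\geq1$. Then
\[
\Pi^*\leq\bigl[1+L\,(M(\sigma,\kappa)-1)\bigr]\Pi(1),\qquad L\triangleq\frac{\sigma}{1-\sigma}\,\sigma^{-2/(1-\rho)}.
\]
\end{corollary}

By Proposition~\ref{prop:sharp}, the order $\sqrt{\log\kappa}$ cannot be improved. I have not optimized the constant $L$.

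\section{Conclusion}

Committed-spend contracts do not need an aggregate type in order to perform well. They are optimal when buyers agree on token mixes. When buyers disagree and returns to spending satisfy Assumption~\ref{ass:returns}, raising values by the factor $M(\sigma,\kappa)$ compensates for the screening these contracts forgo, and no smaller factor does so in every market.

Some questions remain open. Without an aggregate type, I do not give a closed form for the best committed-spend menu or the exact worst-case profit share, and the benchmark excludes lotteries. Also, the mismatch is a worst case over all bundles, including very wasteful ones. A measure that discounts such bundles might give stronger guarantees for particular technologies, such as Cobb--Douglas tasks with similar cost shares.

\appendix
\section{Proofs and Derivations}\label{app}

\paragraph{Proof of Lemma~\ref{lem:family}}
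For $e\geq0$, let
\[
H_\omega(e)\triangleq\sup\Bigl\{\int_0^1w_i(s_ie)^{\sigma_i}\,di:s_i\geq0,\ \int_0^1s_i\,di\leq1\Bigr\}.
\]
This is finite because the weights are bounded and $(s_ie)^{\sigma_i}\leq1+s_ie$. We have $\Gamma_i(x)\leq c\cdot x$, with equality along a ray. So a buyer who has fine-tuning tokens $z$ and spends $b$ on inference obtains $H_\omega(bA(z))$. Hence $V_\omega(B)=H_\omega(\gamma(B))$.

The function $\gamma$ is continuous and vanishes only at zero. Multiplying $b$ by $\lambda\geq1$ shows that $\gamma(\lambda B)\geq\lambda\gamma(B)$. Thus $Q=\gamma^\sigma$ has the required properties. The function $f_\omega(q)=H_\omega(q^{1/\sigma})$ is a supremum of convex functions, because $\sigma_i\geq\sigma$. This verifies Assumption~\ref{ass:returns}.

Let $\underline\Gamma$ be the pointwise infimum of $\mathcal G$. It is concave, increasing, and homogeneous of degree one, and $\underline\Gamma\leq\Gamma_i\leq\Lambda\underline\Gamma$. Fix $y=(X,Z)$ and put $e=\underline\Gamma(X)A(Z)$. The allocations $x_i=s_iX$ show that $v_\omega(y)\geq H_\omega(e)$. For any feasible allocation, Jensen's inequality gives $\int\Gamma_i(x_i)\,di\leq\Lambda\underline\Gamma(X)$, so $v_\omega(y)\leq H_\omega(\Lambda e)$. It follows that $B(y)\leq\gamma^{-1}(\Lambda e)$, and
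\[
V_\omega(B(y))\leq H_\omega(\Lambda e)\leq\Lambda^{\bar\sigma}H_\omega(e)\leq\Lambda^{\bar\sigma}v_\omega(y).\tag*{$\square$}
\]

\paragraph{Proof of Proposition~\ref{prop:exact}}
\emph{Part 1.} The function $B(\cdot)$ is Borel, because $\{y:B(y)\leq b\}=\bigcap_\omega\{y:v_\omega(y)\leq V_\omega(b)\}$ is closed. By \eqref{eq:cash} with $\kappa=1$, replacing each bundle by its cash equivalent preserves every type's payoff from every item and does not raise costs. Thus $\Pi^*\leq\Pi(1)$.

\emph{Part 2.} If $\mathcal G$ is a singleton, apply Lemma~\ref{lem:family} with $\Lambda=1$ and then Part 1. Otherwise, there are $\Gamma_L,\Gamma_H\in\mathcal G$ and $x$ with $c\cdot x=1$ and $\Gamma_L(x)>\Gamma_H(x)$. Choose $\theta>1$ with $\theta\Gamma_H(x)^\sigma\leq\Gamma_L(x)^\sigma$. Let all tasks of type $L$ have weight $1$ and index $\Gamma_L$, and let all tasks of type $H$ have weight $\theta$ and index $\Gamma_H$. All exponents equal $\sigma$, and $H$ has probability $1/\theta$. Then $V_L=Q$ and $V_H=\theta Q$, where $Q=\gamma^\sigma$.

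In a committed-spend mechanism, $t_L\leq Q(B_L)$ and $t_H\leq\theta Q(B_H)-(\theta-1)Q(B_L)$. The terms in $Q(B_L)$ cancel in expectation, so
\[
\Pi(1)\leq\frac1\theta\max_{B\geq0}\,[\theta Q(B)-B]<\infty .
\]
Now offer two bundles. The first is efficient for $H$ and is priced at his value. The second is $(bx,z)$, where $(b,z)$ attains $\gamma(B)$, and is priced at its value to $L$, namely $\Gamma_L(x)^\sigma Q(B)$. Each type obtains zero from his own item and at most zero from the other. The first item earns the displayed bound, and the second has a strictly positive margin for small $B>0$. Hence $\Pi^*>\Pi(1)$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:markup}}
Offer every budget $B\in[0,n]$ at price $B/\sigma$. A buyer with value $\lambda V_\omega$ chooses a maximizer $B_n$ of $\sigma\lambda V_\omega(B)-B$ on $[0,n]$, which can be selected measurably. If $B_n<n$, then optimality and \eqref{eq:star} give $\sigma\lambda(r^\sigma-1)V_\omega(B_n)\leq(r-1)B_n$ for $r$ slightly above one. Letting $r\downarrow1$ yields $\sigma\lambda V_\omega(B_n)\leq B_n/\sigma$. Therefore, whether or not $B_n<n$, the profit from this buyer satisfies
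\[
B_n/\sigma-B_n\geq\min\Bigl\{(1/\sigma-1)n,\ \max_{B\leq n}\,[\sigma\lambda V_\omega(B)-B]\Bigr\}.
\]
The right-hand side is nonnegative and increases to $\sup_B[\sigma\lambda V_\omega(B)-B]$. Monotone convergence completes the proof.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:scaling}}
The function $Q$ is an increasing bijection of $\R_+$. Describe each item by its quality $q=Q(B)$ and its price, and let $C\triangleq Q^{-1}$. A buyer's value $f_\omega(q)$ is continuous and convex, and
\begin{equation}\label{eq:C}
C(rq)\leq r^{1/\sigma}C(q)\quad\text{for }r\geq1.
\end{equation}
Fix $r>1$ and put $\mu'=\mu r^{1-1/\sigma}$. Call a finite menu an \emph{$r$-menu} if all of its nonzero qualities are integer powers of $r$. Steps 1--3 transform any $r$-menu into another $r$-menu whose profit at cost $\mu'$ is at least $r$ times the original profit at cost $\mu$.

\emph{Step 1: The new menu.} Let $m_j=t_j-\mu C(q_j)$ be the margin of item $j$. Delete the non-null items with $m_j\leq0$, and then the non-null items that no type chooses. This does not lower profit. The remaining qualities can be ordered as $0=q_0<q_1<\dots<q_n$, with $t_0=0$. If $0<j<n$ and a buyer with value $f$ chooses $j$, then
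\[
\frac{t_j-t_{j-1}}{q_j-q_{j-1}}\leq\frac{f(q_j)-f(q_{j-1})}{q_j-q_{j-1}}\leq\frac{f(q_{j+1})-f(q_j)}{q_{j+1}-q_j}\leq\frac{t_{j+1}-t_j}{q_{j+1}-q_j}.
\]
So the points $(q_j,t_j)$ lie on the graph of a convex function.

Call an item a \emph{record} if its margin strictly exceeds that of every smaller item. List the records in increasing order as $(\hat q_l,\hat t_l)$, with margins $\hat m_l$, where record $0$ is the null item. For $l\geq1$, write the line through records $l-1$ and $l$ as $q\mapsto s_lq-d_l$. By convexity, $s_l$ is increasing in $l$. So is $d_l$, because $d_{l+1}-d_l=(s_{l+1}-s_l)\hat q_l$.

A non-null item $j$ has \emph{level} $l$ if $\hat m_{l-1}<m_j\leq\hat m_l$. Record $l$ is then the smallest item with margin at least $m_j$. Hence a non-record item of level $l$ has $q_j>\hat q_l$, and therefore $q_j\geq r\hat q_l$. Define the new menu by
\[
(q_j',t_j')=\begin{cases}(rq_j,\ rt_j)&\text{if $j$ is a record},\\ (q_j,\ t_j-(r-1)d_l)&\text{if $j$ is a non-record of level $l$}.\end{cases}
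\]
This is again an $r$-menu.

\emph{Step 2: Every new margin is at least $rm_j$.} For a record, \eqref{eq:C} gives $rt_j-\mu'C(rq_j)\geq rm_j$. For a non-record $j$ of level $l$, let $s$ be the slope from record $l$ to item $j$, and let $x=\hat q_l/q_j\leq1/r$. Convexity gives $s\geq s_l$, so $d_l=s_l\hat q_l-\hat t_l\leq s\hat q_l-\hat t_l=sq_j-t_j$. Therefore
\[
t_j+d_l\leq sq_j\leq\mu\,\frac{C(q_j)-C(\hat q_l)}{1-x}\leq\mu C(q_j)\frac{1-x^{1/\sigma}}{1-x}\leq\mu C(q_j)\frac{1-r^{-1/\sigma}}{1-1/r}.
\]
The second inequality uses $m_j\leq\hat m_l$, the third uses \eqref{eq:C}, and the fourth uses the convexity of $x^{1/\sigma}$. Multiplying by $r-1$ gives $(r-1)(t_j+d_l)\leq(r\mu-\mu')C(q_j)$. This rearranges to $t_j'-\mu'C(q_j')\geq rm_j$.

\emph{Step 3: No buyer moves to a lower margin.} Consider a buyer with value $f$ who originally chose a non-null item $j$ of level $l$ and obtained payoff $U$. The new version of $j$ gives him at least $U+(r-1)d_l$. This is immediate if $j$ is not a record. If $j$ is record $l$, he weakly preferred it to record $l-1$, so the slope of $f$ between these records is at least $s_l$. Convexity then gives
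\[
f(r\hat q_l)-r\hat t_l\geq f(\hat q_l)+(r-1)s_l\hat q_l-r\hat t_l=U+(r-1)d_l .
\]
Any item with original margin below $m_j$ now gives him at most $U+(r-1)d_l$. If that item is a non-record, this holds because its level is at most $l$. Otherwise it is a record $k<l$. The inequality $f(q)\leq U+s_{k+1}q-d_{k+1}$ holds at $\hat q_k$ and at $\hat q_{k+1}$, and by convexity it holds between them. In particular it holds at $r\hat q_k\leq\hat q_{k+1}$, so
\[
f(r\hat q_k)-r\hat t_k\leq U+r(s_{k+1}\hat q_k-\hat t_k)-d_{k+1}=U+(r-1)d_{k+1}\leq U+(r-1)d_l .
\]
Thus some optimal item in the new menu has original margin at least $m_j$, and by Step 2 it has new margin at least $rm_j$. Buyers who originally chose the null item generate nonnegative profit. This proves the claim for $r$-menus.

\emph{Step 4: Arbitrary finite menus.} Let $R>1$ and $\varepsilon\in(0,1)$. Take any finite menu, without loss with nonnegative margins $m_j$, and let $P$ be its profit at cost $\mu$. Put $r=R^{1/N}$. Round each nonzero quality $q_j$ up to an integer power $q_j^N$ of $r$, and charge $\mu C(q_j^N)+(1-\varepsilon)m_j$. This is the profit-sharing adjustment of \citet{mp}.

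As $N\to\infty$, a buyer's payoff from item $j$ converges to his original payoff from it plus $\varepsilon m_j$. So each buyer eventually strictly prefers his original item to all items with lower margins. By Fatou's lemma, the profits of the rounded menus have lower limit at least $(1-\varepsilon)P$. Applying Steps 1--3 $N$ times to the $N$th rounded menu multiplies its profit by at least $R$ and changes the cost to $\mu R^{1-1/\sigma}$. Hence $\pi(\mu R^{1-1/\sigma})\geq R(1-\varepsilon)P$. Let $\varepsilon\downarrow0$ and take the supremum over menus.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:main}}
Write $M=M(\sigma,\kappa)$ and $\tau\triangleq\sigma M$. By \eqref{eq:M} and the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{eq:amgm}
1-\tau(1-a)=\sigma\cdot Ma+(1-\sigma)\cdot\frac{1-\tau}{1-\sigma}\geq\frac{a^\sigma}{\kappa}\qquad\text{for all }a\geq0.
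\end{equation}
If $\kappa=1$, apply Proposition~\ref{prop:exact}. If $\kappa=\infty$, then $\Pi^*\leq S(1)\leq\Pi(1/\sigma)$ by Lemma~\ref{lem:markup}. So assume that $1<\kappa<\infty$ and that $\Pi(M)<\infty$. Set $a=(1-\tau)/(M(1-\sigma))\in(0,1)$. At this point \eqref{eq:amgm} is an equality, that is,
\begin{equation}\label{eq:a}
\kappa-a^\sigma=\kappa\tau(1-a).
\end{equation}

\emph{Step 1: Total value.} Fix a token-budget mechanism. Let $U(\omega)\geq0$ be the buyer's rent, and let $\bar v$, $\bar t$, and $\bar c$ be the expected value, payment, and cost. Since $v_\omega(y)\leq V_\omega(c(y))$, Lemma~\ref{lem:markup} gives
\begin{equation}\label{eq:value}
\tau\bar v\leq\bar c+S(\tau)\leq\bar c+\Pi(M).
\end{equation}
In particular, $\bar v$ and $\E U=\bar v-\bar t$ are finite.

\emph{Step 2: A path of menus.} For $u\in[a,1]$, define
\[
P_u(B,t)\triangleq\frac1u\Bigl(\kappa a\,t+\frac{u^\sigma-a^\sigma}{\tau}\,B\Bigr),\qquad\mu(u)\triangleq\frac{u^{\sigma-1}}{M}.
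\]
Then $P_a(B,t)=\kappa t$. Since $\partial_u(uP_u)=\mu(u)B$, we also have
\begin{equation}\label{eq:path}
-\partial_uP_u(B,t)=\frac{P_u(B,t)-\mu(u)B}{u}.
\end{equation}
Let $(B_k,t_k)_{k\geq1}$ be a dense sequence in the set of all pairs $(B(y(\omega)),t(\omega))$, and let $(B_0,t_0)=(0,0)$. Consider the finite menu that offers budget $B_k$ at price $P_u(B_k,t_k)$ for $k=0,\dots,n$. The buyer's payoff from this menu is
\[
W_n(u,\omega)\triangleq\max_{0\leq k\leq n}\,[V_\omega(B_k)-P_u(B_k,t_k)]\geq0.
\]

\emph{Step 3: Rents along the path.} The function $W_n(\cdot,\omega)$ is a maximum of finitely many smooth functions, and it is Lipschitz uniformly in $\omega$. Wherever it is differentiable, its derivative equals \eqref{eq:path} evaluated at any optimal item. The numerator in \eqref{eq:path} is that item's margin at cost $\mu(u)$. By Fubini's theorem and the definition of $\pi$,
\[
\E[W_n(1,\omega)-W_n(a,\omega)]\leq\int_a^1\frac{\pi(\mu(u))}{u}\,du .
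\]
Lemma~\ref{lem:scaling} with $R=u^{-\sigma}$ gives $\pi(\mu(u))\leq u^\sigma\pi(1/M)$. Multiplying all values and prices by $M$ shows that $M\pi(1/M)\leq\Pi(M)$. Therefore
\begin{equation}\label{eq:rent}
\E[W_n(1,\omega)-W_n(a,\omega)]\leq\frac{\Pi(M)}{M}\int_a^1u^{\sigma-1}\,du=\frac{1-a^\sigma}{\tau}\,\Pi(M).
\end{equation}

\emph{Step 4: The endpoints.} Each pair $(B_k,t_k)$ with $k\geq1$ comes from an item $(y_k,t_k)$ of the mechanism. By \eqref{eq:cash} and incentive compatibility, $V_\omega(B_k)-\kappa t_k\leq\kappa(v_\omega(y_k)-t_k)\leq\kappa U(\omega)$. Thus $W_n(a,\omega)\leq\kappa U(\omega)$.

At the other end, $W_n(1,\omega)$ increases with $n$. By density, the continuity of $V_\omega$, and \eqref{eq:cash}, its limit is at least
\[
V_\omega(B(y(\omega)))-P_1\bigl(B(y(\omega)),t(\omega)\bigr)\geq v_\omega(y(\omega))-\kappa a\,t(\omega)-\frac{1-a^\sigma}{\tau}\,c(y(\omega)).
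\]
Monotone convergence and \eqref{eq:rent} now give
\[
\bar v-\kappa a\,\bar t-\frac{1-a^\sigma}{\tau}\,\bar c\leq\kappa(\bar v-\bar t)+\frac{1-a^\sigma}{\tau}\,\Pi(M).
\]
Rearranging and using \eqref{eq:value},
\[
\kappa(1-a)\,\bar t\leq(\kappa-1)\bar v+\frac{1-a^\sigma}{\tau}\bigl(\bar c+\Pi(M)\bigr)\leq\frac{\kappa-a^\sigma}{\tau}\bigl(\bar c+\Pi(M)\bigr).
\]
By \eqref{eq:a}, this says that $\bar t-\bar c\leq\Pi(M)$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sharp}}
Put $p=1/(1-\sigma)$ and $\tau=\sigma M(\sigma,\kappa)$. The function $\theta B^\sigma-B$ is maximized at $B=(\sigma\theta)^p$, with value $s_0\theta^p$ for a constant $s_0>0$. If every type has $V_\omega(B)=\theta(\omega)B^\sigma$, then multiplying all budgets and payments by $\lambda^p$ shows that
\begin{equation}\label{eq:hom}
\Pi(\lambda)=\lambda^p\,\Pi(1).
\end{equation}

\emph{The market.} Choose $\tau'\in(\sigma M',\tau)$. The quantity $\xi\triangleq(R-R^{1-\sigma})/(R-1)$ tends to $\sigma$ as $R\downarrow1$, so we can choose $R>1$ with $\xi M'<\tau'$. Then choose $N$ so large that, with $h\triangleq N(1-1/R)$,
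\begin{equation}\label{eq:N}
(M')^p(\xi^ph+1)<(\tau')^p(h+1).
\end{equation}
There are types $n=0,\dots,N$, and the probability that the type is at least $n$ equals $R^{-n}$. Token costs are $c=(1,1)$. Every task of type $n$ has weight $\theta_n=R^{n(1-\sigma)}$, exponent $\sigma$, and token index
\[
\Gamma_n(x)=\delta(x_1+x_2)+(1-\delta)\min\{x_1/\varepsilon^{N-n},\ x_1+x_2\},\qquad\delta\triangleq\kappa^{-1/\sigma},
\]
where $\varepsilon\in(0,1)$ is chosen below. By concavity, $v_n(X)=\theta_n\Gamma_n(X)^\sigma$ and $V_n(B)=\theta_nB^\sigma$. Since $\Gamma_n(X)\geq\delta\,c\cdot X$ and $B(X)\leq c\cdot X$, the mismatch is at most $\kappa$. If $\nu_n$ denotes the probability of type $n$, then $\nu_n\theta_n^p=1-1/R$ for $n<N$, and $\nu_N\theta_N^p=1$.

\emph{Committed spend.} In any committed-spend mechanism, rents satisfy $U_0\geq0$ and $U_{n+1}\geq U_n+(\theta_{n+1}-\theta_n)B_n^\sigma$. Expected rent is therefore at least
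\[
\sum_{n<N}R^{-n-1}(\theta_{n+1}-\theta_n)B_n^\sigma=\sum_{n<N}\nu_n(1-\xi)\theta_nB_n^\sigma .
\]
Subtracting this from expected surplus and maximizing term by term gives $\Pi(1)\leq s_0(\xi^ph+1)$.

\emph{Token budgets.} Let $b=(\sigma\tau')^p$, and offer type $n$ the item
\[
X_n=bR^n\,(\varepsilon^{N-n},\,1-\varepsilon^{N-n}),\qquad t_n=\tau'\theta_n(bR^n)^\sigma=\tau'b^\sigma R^n .
\]
We have $\Gamma_m(X_n)=bR^n$ if $n\geq m$, and $\Gamma_m(X_n)\leq(\delta+\varepsilon)bR^n$ if $n<m$. Measure the payoffs of type $m$ in units of $b^\sigma R^m$, and put $a=R^{n-m}$. His own item gives $1-\tau'>0$. An item $n>m$ has $a>1$ and gives
\[
a^\sigma-\tau'a\leq1+\sigma(a-1)-\tau'a\leq1-\tau',
\]
because $\tau'>\sigma$. An item $n<m$ has $a<1$ and gives at most $(\delta+\varepsilon)^\sigma a^\sigma-\tau'a$. By \eqref{eq:amgm} and $\tau'<\tau$,
\[
\delta^\sigma a^\sigma-\tau'a\leq1-\tau(1-a)-\tau'a<1-\tau'.
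\]
There are finitely many pairs $(m,n)$, so all incentive constraints hold for small $\varepsilon$. The margin on item $n$ is $s_0(\tau'\theta_n)^p$. Thus $\Pi^*\geq s_0(\tau')^p(h+1)$, which exceeds $\Pi(M')$ by \eqref{eq:hom} and \eqref{eq:N}.\hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:common}}
The inequality follows from Proposition~\ref{prop:main} and \eqref{eq:hom}. For $\kappa>1$, the coefficient is sharp by Proposition~\ref{prop:sharp} and \eqref{eq:hom}. For $\kappa=1$, it equals one.

Now allow lotteries. If $\kappa=\infty$, profit is still bounded by $S(1)$. If $\kappa<\infty$, then for a random bundle $\tilde y$ define a budget $B$ by
\[
B^\sigma=\sup_{\omega:\,\theta(\omega)>0}\frac{\E_{\tilde y}\,v_\omega(\tilde y)}{\theta(\omega)}.
\]
Types with $\theta(\omega)=0$ value everything at zero. For the other types, \eqref{eq:cash} gives $v_\omega(y)/\theta(\omega)\leq c(y)^\sigma$ and $v_\omega(y)/\theta(\omega)\leq\kappa\,v_{\omega'}(y)/\theta(\omega')$. Taking expectations and applying Jensen's inequality, we obtain $B\leq\E_{\tilde y}\,c(\tilde y)$ and $\E_{\tilde y}\,v_\omega(\tilde y)\leq V_\omega(B)\leq\kappa\,\E_{\tilde y}\,v_\omega(\tilde y)$. So lotteries satisfy \eqref{eq:cash}, which is the only property of the items used in the proof of Proposition~\ref{prop:main} for $1<\kappa<\infty$. The case $\kappa=1$ follows by letting $\kappa\downarrow1$.\hfill$\square$

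\paragraph{Proof of Corollary~\ref{cor:het}}
Let $p=1/(1-\rho)$. For $\lambda\geq1$ and $x>0$, we have $\lambda xV_\omega(\lambda^pB)-\lambda^pB\leq\lambda^p(xV_\omega(B)-B)$, so $S(\lambda x)\leq\lambda^pS(x)$. Together with Lemma~\ref{lem:markup}, this gives
\[
\Pi(1/\sigma)\leq S(1/\sigma)\leq\sigma^{-2p}S(\sigma)\leq\sigma^{-2p}\,\Pi(1).
\]
The function $\Pi(\lambda)$ is the supremum of $\E[\lambda t-B]$ over the committed-spend mechanisms for the values $V_\omega$, so it is convex. Since $M\in[1,1/\sigma]$ and $\Pi\geq0$,
\[
\Pi^*\leq\Pi(M)\leq\Pi(1)+\frac{M-1}{1/\sigma-1}\,\Pi(1/\sigma)\leq[1+L(M-1)]\,\Pi(1).\tag*{$\square$}
\]

\end{document}
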